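\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Pauli channel estimation with logarithmic memory, by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Gong showed that all eigenvalues of an $n$-qubit Pauli channel can be estimated to error $\epsilon$ with $O(\log n/\epsilon^2)$ ancilla qubits and $\tilde O(n^2/\epsilon^2)$ measurements, if many queries may be concatenated before each measurement. We give a short proof that needs only Hoeffding's inequalities. The ancillas hold a binary counter. Every round uses the counter to select the same short description of the channel, and reports one bit of that description. This protocol is non-adaptive and uses $O(\log(n/\epsilon))$ ancillas and $O(n^2/\epsilon^2)$ measurements.

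The original protocol also makes only $\tilde O(4^n/\epsilon^2)$ queries per round, but lets later rounds depend on earlier outcomes. With the same freedom, the counter gives this bound too, by a second short argument.
\end{abstract}

\section{Introduction}

Pauli channels are a standard model for noise in quantum hardware, and the cost of learning one depends sharply on the available memory. With $n$ ancilla qubits, $O(n/\epsilon^2)$ measurements determine all $4^n$ eigenvalues to error $\epsilon$. Exponentially many are needed if there are no ancillas, or if there are at most $0.99n$ and each query is measured at once~\cite{CZSJ}. Chen and Gong~\cite{CG} discovered that logarithmically many ancillas suffice for a polynomial number of measurements when queries can be \emph{concatenated}, that is, chained together with data-processing channels in between.

Their proof has to overcome two difficulties.
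\begin{enumerate}[leftmargin=*,itemsep=0pt,label=(\Alph*)]
\item \textbf{Checking exponentially many eigenvalues in little space.} Each check needs exponentially small error. Chen and Gong store one sample per ancilla, purify, and repeat over $3n$ epochs. They control false positives by binomial anti-concentration, and use further maps to recentre the check at a hypothesis.
\item \textbf{Extracting the answer.} The ancillas are too few to hold a description of the channel. Chen and Gong build one outside the device, by threshold search and regularized follow-the-leader on Choi states.
\end{enumerate}
This suggests a question:
\begin{center}
\emph{How much of this machinery does the theorem need?}
\end{center}

We show that it can be proved without any of these tools. For (A), the sum of $m$ samples fits in about $\log_2 m$ bits, so we can afford enough samples for a plain union bound. For (B), a random threshold and a random ordering make all rounds settle on the same hypothesis, which can then be read out bit by bit. This proves the main theorem of~\cite{CG}, their Theorem~1, with slightly better bounds.

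\begin{theorem}[Informal, see Theorem~\ref{thm:nonadaptive}]\label{thm:one}
A non-adaptive, concatenating protocol with $O(\log(n/\epsilon))$ ancillas and $O(n^2/\epsilon^2)$ measurements estimates all eigenvalues of any $n$-qubit Pauli channel to error $\epsilon$ with high probability.
\end{theorem}

The formal version of their result, \cite[Theorem~6]{CG}, adds that each measurement follows at most $\tilde O(4^n/\epsilon^2)$ queries, where $\tilde O$ now hides polynomial factors in $n$. The rounds in Theorem~\ref{thm:one} are longer than that. We recover this bound as well.

\begin{theorem}[Informal, see Theorem~\ref{thm:short} and Remark~\ref{rem:small}]\label{thm:two}
If later rounds may depend on earlier outcomes, as they do in the protocol of~\cite{CG}, the same task can be solved with $O(\log n/\epsilon^2)$ ancillas, $O(n^2/\epsilon^2)$ measurements, and $O(n^34^n/\epsilon^2)$ queries per measurement.
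\end{theorem}

\paragraph{Why there are two statements.}
Theorem~6 of~\cite{CG} calls its protocol non-adaptive. However, in Section~5.4 of that paper the hypothesis is computed from earlier measurement outcomes, and it determines the data-processing channels of the next threshold search. The protocol is therefore adaptive under the definition in their Section~3.1. Theorem~\ref{thm:two} gives all three of their resource bounds in the model that their protocol uses. Theorem~\ref{thm:one} gives their Theorem~1 with ``non-adaptive'' taken literally. We do not obtain a single protocol that is literally non-adaptive and also has $\tilde O(4^n/\epsilon^2)$ queries per round, and the argument in~\cite{CG} does not give one either.

\subsection{Related works}

Table~\ref{tab} compares the protocols. From Chen and Gong we take the model and the idea of sweeping through all Pauli operators in one round while an ancilla records whether a check has fired. The closest later work is by Wang et al.~\cite{Wang}. According to the revised version of~\cite{CG}, on whose account we rely, they observe that the recentring maps in (A) are not completely positive, repair that step, and reduce the number of ancillas to a constant. Our proofs use no recentring maps.

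\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
\textbf{Protocol}&\textbf{Adaptive}&\textbf{Ancillas}&\textbf{Measurements}&\textbf{Queries per round}\\
\hline\hline
\cite{CZSJ}&No&$n$&$O(n/\epsilon^2)$&$1$\\
\cite{CG}&Yes&$O(\log n/\epsilon^2)$&$\tilde O(n^2/\epsilon^2)$&$O(n\log n\cdot4^n/\epsilon^2)$\\
Theorem~\ref{thm:nonadaptive}&No&$O(\log(n/\epsilon))$&$O(n^2/\epsilon^2)$&$2^{O(n^2/\epsilon^2)}$\\
Theorem~\ref{thm:short}&Yes&$O(\log(n/\epsilon))$&$O(n^2/\epsilon^2)$&$O(n^34^n/\epsilon^2)$
\end{tabular}
\caption{Upper bounds for eigenvalue estimation. Our two rows are for failure probability $1/\mathrm{poly}(n)$, and the last entry is for $\epsilon\ge2^{-n}$.}
\label{tab}
\end{table}

The other ingredients are known techniques, and we prove what we use of them. Selecting a hypothesis by a random threshold and a random ordering is the method of Bun et al.~\cite[Section~5.3]{Bun} for \emph{replicable} learning, a notion due to Impagliazzo et al.~\cite{ILPS}. The shared ordering goes back at least to Broder~\cite{Broder}. Describing a distribution by a small sample is Maurey's empirical method~\cite{Pisier}. The proof of Theorem~\ref{thm:two} keeps the search-and-update outline of~\cite{CG}, which comes from shadow tomography. It uses Aaronson's bisection with decreasing thresholds~\cite[Lemma~15]{Aaronson} and the usual potential argument for multiplicative weights~\cite{HR,AHK}. Our contribution is to note that a counter lets these arguments run within the memory bound, and that replicability removes the need for adaptivity.

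\subsection{Outlook}

We leave open whether a non-adaptive protocol with the same memory and number of measurements can have rounds of length $\tilde O(4^n/\epsilon^2)$. Rounds of exponential length cannot be avoided: at constant error, every protocol with $k$ ancillas makes $\Omega(2^{(n-k)/3})$ queries in total~\cite[Theorem~2]{CG}.

\subsection{Roadmap}

Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:test} proves our only lemma. Sections~\ref{sec:nonadaptive} and~\ref{sec:short} deduce the two theorems from it, independently of each other.

\section{Overview of techniques}\label{sec:overview}

\paragraph{Testing by counting.} A query on an eigenvector of a Pauli operator is a toss of a $\pm1$ coin whose mean is the corresponding eigenvalue of the channel. We toss each coin $\mathrm{poly}(n/\epsilon)$ times, keep only the count, and raise a flag if the count disagrees with a hypothesis. The same counter is then reused for the next coin.

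\paragraph{Reading out one hypothesis.} Every Pauli channel has an approximate description of $O(n^2/\epsilon^2)$ bits. Round $i$ tests all descriptions in turn and keeps the $i$-th bit of the last one that passes. Rounds can disagree only because of descriptions whose error is close to the threshold. The number of descriptions below the threshold can double only $O(n^2/\epsilon^2)$ times as the threshold rises. So, at a random threshold, the borderline descriptions are typically a small fraction of those that can pass, and in a random order they are unlikely to come last.

\paragraph{Shortening the rounds.} With adaptivity we need only one hypothesis at a time. Bisection finds a badly predicted eigenvalue in $O(n)$ measurements, and we reweight the hypothesis to correct it. A potential function allows only $O(n/\epsilon^2)$ corrections.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem description}

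Throughout, $n\ge2$, the accuracy is $\epsilon\in(0,1]$, and the failure probability is $\gamma\in(0,1/3]$. Index the Hermitian Pauli operators $P_a$ by $a\in\Z_2^{2n}$, and define $\chi_b(a)\in\{\pm1\}$ by $P_bP_a=\chi_b(a)P_aP_b$. For a distribution $q$ and a function $f$ on $\Z_2^{2n}$, write $q(f)=\sum_aq_af(a)$. A Pauli channel is a map
\[
\Lambda(\rho)=\sum_ap_aP_a\rho P_a,
\]
where $p$ is a probability distribution. It satisfies $\Lambda(P_b)=\lambda_bP_b$ with $\lambda_b=p(\chi_b)$.

\begin{problem}\label{prob}
Using queries to an unknown Pauli channel, find numbers $\hat\lambda_b$ with $|\hat\lambda_b-\lambda_b|<\epsilon$ for all $b$.
\end{problem}

We use the model of~\cite[Section~3.1]{CG}. A protocol has $n$ system qubits and $k$ ancilla qubits. In a \emph{round} it prepares a state, applies $\Lambda$ to the system several times with arbitrary channels on all $n+k$ qubits in between, and makes one measurement. The channels may differ from one position in the round to the next. Processing before the first query or after the last is part of the preparation or the measurement. A protocol is \emph{non-adaptive} if no state, channel or measurement depends on an earlier outcome. They may be drawn at random before the first round.

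Let $\cF=\{\pm\chi_b:b\in\Z_2^{2n}\}$, a set of $2^{2n+1}$ functions. For a distribution $q$ and nonempty $B\subseteq\cF$, put
\[
D_B(q)=\max_{f\in B}\bigl(p(f)-q(f)\bigr),\qquad D(q)=D_\cF(q)=\max_b|\lambda_b-q(\chi_b)|.
\]
To solve Problem~\ref{prob} it suffices to find $q$ with $D(q)<\epsilon$ and set $\hat\lambda_b=q(\chi_b)$.

\subsection{Basic results in quantum information}\label{sec:quantum}

Suppose that the ancillas hold a basis state $\ket z$, $z\in\{0,1\}^k$. For any $f\in\cF$ and any maps $h_{+1},h_{-1}$ from $\{0,1\}^k$ to itself, one query implements the update
\begin{equation}\label{eq:update}
z\longmapsto h_{f(a)}(z),\qquad\text{where $a$ is a fresh sample from $p$.}
\end{equation}
To see this, write $f=s\chi_b$ with $s=\pm1$, reset the system to a $+1$ eigenvector $\ket\psi$ of $P_b$, and apply $\Lambda$. With probability $p_a$ the result is $P_a\ket\psi$, which is an eigenvector of $sP_b$ with eigenvalue $f(a)$. Now apply the channel with Kraus operators
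\[
K_{\sigma,z}=\tfrac12(I+\sigma sP_b)\otimes\ket{h_\sigma(z)}\bra z,\qquad \sigma\in\{\pm1\},\ z\in\{0,1\}^k.
\]
These satisfy $\sum K_{\sigma,z}^\dagger K_{\sigma,z}=I$ and give~\eqref{eq:update}. Likewise, the Kraus operators $\ket{h(z)}\bra z$ implement any update $z\mapsto h(z)$ without a query.

Like the control and reset channels of~\cite{CG}, these operations give no outcome to the experimenter. We use no others. Given the samples $a$ drawn by the queries, the ancillas are thus always in a definite basis state, and we treat their contents as ordinary random variables.

\subsection{Probability theory}

We use two inequalities of Hoeffding~\cite{Hoeffding}. If $X$ takes values in $[-1,1]$ and $\bar X$ is the average of $m$ independent copies of $X$, then for all $\eta,\delta>0$,
\begin{align}
\ln\E e^{\eta X}&\le\eta\,\E X+\eta^2/2,\label{eq:mgf}\\
\Pr\bigl[|\bar X-\E X|\ge\delta\bigr]&\le2e^{-m\delta^2/2}.\label{eq:tail}
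\end{align}

\section{Testing a hypothesis using a counter}\label{sec:test}

\begin{lemma}\label{lem:test}
Let $\delta,\beta\in(0,1)$ and $m=\lceil2\delta^{-2}\ln(4^{n+1}/\beta)\rceil$. For every distribution $q$, nonempty $B\subseteq\cF$ and real $\tau$, there is a procedure $\Test(q,B,\tau)$ that uses $m|B|$ queries, $1+\lceil\log_2(m+1)\rceil$ ancillas and no measurement. It leaves a bit, the \emph{flag}, in one of these ancillas. With probability at least $1-\beta$ the test is \emph{correct}, meaning that
\[
\text{flag}=1\ \Longrightarrow\ D_B(q)>\tau-\delta,\qquad\qquad
\text{flag}=0\ \Longrightarrow\ D_B(q)<\tau+\delta.
\]
\end{lemma}

\begin{proof}
The ancillas hold the flag and a counter $c\in\{0,\dots,m\}$. Reset the flag to $0$, and do the following for each $f\in B$ in turn. Reset $c$ to $0$. Make $m$ queries, using~\eqref{eq:update} to add $1$ to $c$ whenever $f(a)=1$. Then set the flag to $1$ if
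\[
(2c/m-1)-q(f)>\tau,
\]
and otherwise leave it unchanged. The function $f$, the numbers $q(f)$ and $\tau$, and the position in the loop are all known in advance. They specify which channel is applied at each step and occupy no ancillas.

The number $2c/m-1$ is the average of $m$ independent samples of $f(a)$. By~\eqref{eq:tail} and a union bound, it differs from $p(f)$ by less than $\delta$ for every $f\in B$, except with probability at most $4^{n+1}e^{-m\delta^2/2}\le\beta$. Both implications follow.
\end{proof}

\section{Non-adaptive estimation using logarithmic ancillas}\label{sec:nonadaptive}

\begin{theorem}\label{thm:nonadaptive}
There is a non-adaptive protocol that solves Problem~\ref{prob} with probability at least $1-\gamma$, using $O(\log(n/(\epsilon\gamma)))$ ancillas and $O(n^2/\epsilon^2)$ measurements.
\end{theorem}

For $\gamma=1/\mathrm{poly}(n)$ the number of ancillas is $O(\log(n/\epsilon))$, which is $O(\log n/\epsilon^2)$.

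\begin{proof}
Let $r=\lceil8\epsilon^{-2}\ln4^{n+1}\rceil$ and $\ell=2nr=O(n^2/\epsilon^2)$. Read each $x\in\{0,1\}^\ell$ as a list of $r$ elements of $\Z_2^{2n}$, and let $q_x$ be the empirical distribution of the list. If the elements are drawn independently from $p$, then~\eqref{eq:tail} gives
\[
\Pr[D(q_x)\ge\epsilon/2]\le2\cdot4^ne^{-r\epsilon^2/8}\le1/2.
\]
So some $x$ has $D(q_x)<\epsilon/2$. Put $J=\lceil2\ell/\gamma\rceil$, and use Lemma~\ref{lem:test} with $\delta=\epsilon/(4J)$ and $\beta=\gamma/(2\ell\,2^\ell)$.

\begin{algo}\label{alg:nonadaptive}
Use the ancillas of the test and one more, the \emph{output bit}.
\begin{enumerate}[itemsep=0pt]
\item Before any query, choose $j\in\{1,\dots,J\}$ and an ordering of $\{0,1\}^\ell$, uniformly and independently. Set $\tau=\epsilon/2+(2j-1)\delta$.
\item In round $i=1,\dots,\ell$, start with all ancillas at $0$ and go through the strings $x$ in the chosen order. For each $x$, run $\Test(q_x,\cF,\tau)$. If the flag is $0$, say that $x$ \emph{passes}, and overwrite the output bit with the $i$-th bit of $x$. At the end of the round, measure the output bit.
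\item Return $q_y$, where $y\in\{0,1\}^\ell$ is the string of outcomes.
\end{enumerate}
\end{algo}

The protocol is non-adaptive and makes $\ell$ measurements. Both $1/\delta$ and $\ln(1/\beta)$ are at most polynomial in $n/(\epsilon\gamma)$, and hence so is $m$. This gives the bound on the ancillas.

For correctness, define
\[
A_t=\{x:D(q_x)<\epsilon/2+2t\delta\},\qquad t=0,\dots,J.
\]
These sets increase with $t$, the set $A_0$ is nonempty, and every $x\in A_J$ has $D(q_x)<\epsilon$. Let $x^*$ be the last element of $A_j$ in the ordering. Given $j$, it is uniform on $A_j$. Since $1-u\le\ln(1/u)$ for $u>0$,
\[
\Pr[x^*\notin A_{j-1}]
=\frac1J\sum_{t=1}^J\Bigl(1-\frac{|A_{t-1}|}{|A_t|}\Bigr)
\le\frac1J\sum_{t=1}^J\ln\frac{|A_t|}{|A_{t-1}|}
=\frac1J\ln\frac{|A_J|}{|A_0|}
\le\frac\ell J\le\frac\gamma2.
\]
Also, all $\ell2^\ell$ tests are correct except with probability at most $\gamma/2$.

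Suppose that $x^*\in A_{j-1}$ and that all tests are correct. Then $D(q_{x^*})<\tau-\delta$, so $x^*$ passes in every round. Every later string $x$ lies outside $A_j$, so $D(q_x)\ge\tau+\delta$ and $x$ never passes. Round $i$ therefore returns the $i$-th bit of $x^*$. Hence $y=x^*$ and $D(q_y)<\epsilon$.
\end{proof}

\section{Estimation using logarithmic ancillas and shorter concatenations}\label{sec:short}

\begin{theorem}\label{thm:short}
There is an adaptive protocol that solves Problem~\ref{prob} with probability at least $1-\gamma$, using $O(n^2/\epsilon^2)$ measurements, $O(\log m)$ ancillas and at most $2\cdot4^nm$ queries per measurement, where
\[
m=O\Bigl(\frac{n^2}{\epsilon^2}\Bigl(n+\log\frac1{\epsilon\gamma}\Bigr)\Bigr).
\]
\end{theorem}

For $\epsilon,\gamma\ge2^{-O(n)}$ this means $O(\log(n/\epsilon))$ ancillas and $O(n^34^n/\epsilon^2)$ queries per measurement.

\begin{proof}
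Put $T=\lceil12n/\epsilon^2\rceil$, and use Lemma~\ref{lem:test} with $\delta=\epsilon/(8n+8)$ and $\beta=\gamma/((2n+2)T)$. Each test is now a round of its own, which ends with a measurement of the flag.

\begin{algo}\label{alg:short}
Start with $q$ uniform on $\Z_2^{2n}$, and repeat the following at most $T$ times.
\begin{enumerate}[itemsep=0pt]
\item Run $\Test(q,\cF,\epsilon-\delta)$. If the flag is $0$, stop and return $q$.
\item Set $B=\cF$. For $j=1,\dots,2n+1$, split $B$ into equal halves $B'$ and $B''$, and run $\Test(q,B',\epsilon-(2j+1)\delta)$. Replace $B$ by $B'$ if the flag is $1$, and by $B''$ otherwise.
\item Now $B$ has a single element $f$. Replace each $q_a$ by $q_ae^{\epsilon f(a)/2}/Z$, where $Z=\sum_aq_ae^{\epsilon f(a)/2}$.
\end{enumerate}
\end{algo}

There are at most $(2n+2)T$ tests, so the resource bounds follow from Lemma~\ref{lem:test}. Given the past, each test is incorrect with probability at most $\beta$. All are therefore correct with probability at least $1-\gamma$, and we assume this from now on. If the algorithm returns $q$, then $D(q)<\epsilon$. It remains to show that it does return.

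After $j$ halvings in Step~2 we have
\[
D_B(q)>\epsilon-(2j+2)\delta.
\]
For $j=0$ this holds because the flag in Step~1 was $1$. At the $j$-th halving, flag $1$ gives the inequality for $B'$ directly. Flag $0$ gives $D_{B'}(q)<\epsilon-2j\delta<D_B(q)$ by induction, so $D_{B''}(q)=D_B(q)$ and the inequality holds for $B''$. Taking $j=2n+1$ shows that the function in Step~3 satisfies $p(f)-q(f)>\epsilon/2$.

Consider the potential $\Phi(q)=\sum_ap_a\ln(1/q_a)$. It is nonnegative, and initially equals $2n\ln2<3n/2$. By~\eqref{eq:mgf} with $\eta=\epsilon/2$, Step~3 lowers it by
\[
\frac\epsilon2\,p(f)-\ln Z\ \ge\ \frac\epsilon2\bigl(p(f)-q(f)\bigr)-\frac{\epsilon^2}8\ >\ \frac{\epsilon^2}8.
\]
Since $T\epsilon^2/8\ge3n/2$, Step~3 cannot be executed $T$ times. So the algorithm returns within $T$ repetitions.
\end{proof}

\begin{remark}[Very small $\epsilon$]\label{rem:small}
The term $\log(1/\epsilon)$ in $m$ matters only for $\epsilon<2^{-n}$. In that range the allowance of $O(\log n/\epsilon^2)$ ancillas includes $n$ ancillas, so Bell sampling~\cite{CZSJ} applies. For a maximally entangled state $\ket\Omega$, the states $(P_a\otimes I)\ket\Omega$ form an orthonormal basis. One query on half of $\ket\Omega$, followed by a measurement in this basis, thus returns a sample from $p$. By~\eqref{eq:tail}, the empirical distribution $q$ of $\lceil2\epsilon^{-2}\ln(2\cdot4^n/\gamma)\rceil$ samples has $D(q)<\epsilon$ with probability at least $1-\gamma$. Together with Theorem~\ref{thm:short}, this proves Theorem~\ref{thm:two} for every $\epsilon\in(0,1]$, with failure probability $2^{-n}$.
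\end{remark}

\end{document}
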